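# The total query size of monotone submodular maximization under a cardinality constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm for maximizing a monotone submodular function is usually called nearly linear if it makes nearly linearly many oracle calls. Each call, however, has to specify a set. We charge $|T|$ for evaluating $f(T)$ and call the worst-case total charge the *volume* of the algorithm. We determine the volume needed to choose $r$ out of $n$ elements with approximation ratio $\alpha$, for all $2\le\alpha\le n/(256r)$.

For deterministic algorithms the answer is $\Theta\big(n+\frac{nr}{\alpha\log\alpha}\big)$. Our main result is that for randomized algorithms it is
$$\frac n\alpha+\frac{nr}{\alpha^3}+\frac{n^{2/3}r^{4/3}}{\alpha^2}$$
up to factors polylogarithmic in $n$. For constant $\alpha$ in this range it is exactly $\Theta(nr)$. Thus, for fixed accuracy, the decreasing-threshold algorithm of Badanidiyuru and Vondrák has optimal volume up to one logarithm. With nearly linear volume, the best ratio in the worst case over $r$ is $\tilde\Theta(n^{1/2})$ deterministically and $\tilde\Theta(n^{3/10})$ with randomization.

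## 1 Introduction

Many selection problems take the form $\max\{f(S):|S|\le r\}$, where $f$ is a monotone submodular function on $n$ elements that is available through a value oracle. The greedy algorithm obtains a $1-1/e$ fraction of the optimum with $O(nr)$ calls [14], and polynomially many calls cannot give a better constant [13]. Badanidiyuru and Vondrák [1] obtained $1-1/e-\epsilon$ with only $O(\frac n\epsilon\log\frac n\epsilon)$ calls, using geometrically decreasing thresholds. The count was later reduced to $O(n\log\frac1\epsilon)$ with randomization [11] and to $O(n/\epsilon)$ without it [9, 10].

The authors of [1] point out that the number of calls typically understates the running time, because every call has to process a set. Their algorithm queries sets of up to $r$ elements. If the oracle receives each set in full, the algorithm still spends about $nr$ steps, which is quadratic for large $r$. We ask whether this factor of $r$ can be removed, and how the approximation ratio deteriorates when it is.

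Earlier lower bounds do not answer these questions.

- For a constant ratio, $\Omega(n/r)$ calls are necessary [9, 10], and $\Omega(n/\log n)$ calls are necessary when $r$ is a small constant fraction of $n$ [10]. Peng and Rubinstein [15] proved an $\Omega(n/\log^2n)$ bound for $r=o(n)$. These bounds count calls of all sizes equally, so they cannot exceed $O(n)$.
- Jiang et al. [8] proved that deterministic algorithms need $\Omega(n^{4/3})$ calls to guarantee exactly $1-1/e$. This bound disappears once a fixed loss $\epsilon$ is allowed.
- Banihashem et al. [2] studied matroid *independence* oracles whose cost depends on the size of the query. They proved, for example, that approximating the rank within $1\pm1/40$ costs $\Omega(n^2)$. Our measure is the analogue of theirs for value oracles.

To our knowledge, no superlinear lower bound on total query size was known for our problem, even for obtaining half of the optimum.

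**Our results.** The *volume* of an algorithm is the maximum, over inputs and coin tosses, of the sum of the sizes of its queries. Queries may be adaptive and infeasible, answers are exact, and all other computation is free. An algorithm has *ratio* $\alpha\ge1$ if its output always satisfies $|S|\le r$, and $\mathbf E[f(S)]\ge OPT/\alpha$ for every monotone submodular $f$ with $f(\emptyset)=0$. A tilde hides factors polylogarithmic in $n$.

Volume bounds the running time from below whenever each query is passed to the oracle in full. Our lower bounds on volume do not bound the running time with an oracle that keeps a current set and supports cheap updates, or with an explicitly given objective.

*Deterministic algorithms.* Here we determine the trade-off up to a constant factor.

**Theorem 1.1.** *For $2\le\alpha\le n/(256r)$, the minimum volume of a deterministic algorithm with ratio $\alpha$ is*
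$$\Theta\Big(n+\frac{nr}{\alpha\log\alpha}\Big).$$

*Randomized algorithms.* Our main result is the randomized trade-off, which has three regimes.

**Theorem 1.2.** *For $2\le\alpha\le n/(256r)$, the minimum volume of a randomized algorithm with ratio $\alpha$ is*
$$\tilde\Theta\Big(\frac n\alpha+\frac{nr}{\alpha^3}+\frac{n^{2/3}r^{4/3}}{\alpha^2}\Big).$$

**Corollary 1.3.** *For $1\le r\le n$, the best ratio attainable with volume $\tilde O(n)$ is $\tilde\Theta(\min\{r,\,n/r\})$ for deterministic algorithms, and $\tilde\Theta(\min\{r^{1/3}+r^{2/3}n^{-1/6},\,n/r\})$ for randomized algorithms.*

| Range of $r$ | Deterministic | Randomized |
|---|---|---|
| $r\le n^{1/2}$ | $r$ | $r^{1/3}$ |
| $n^{1/2}\le r\le n^{7/10}$ | $n/r$ | $r^{2/3}/n^{1/6}$ |
| $r\ge n^{7/10}$ | $n/r$ | $n/r$ |
| Worst case over $r$ | $n^{1/2}$ | $n^{3/10}$ |

Figure 1: The best ratio with nearly linear volume, up to polylogarithmic factors.

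*Constant ratios.* A separate argument removes the logarithmic factors when the ratio is constant.

**Theorem 1.4.** *For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $r\le n/2$, and consider a randomized algorithm that makes at most $cn$ queries of size greater than $\epsilon r/4$, and any number of other queries. Then on some instance with $OPT=r$,*
$$\mathbf E[f(S)]\le\Big(\frac r{n-r}+\epsilon\Big)OPT.$$

In particular, for $r\le n/4$, obtaining half of the optimum requires volume $\Omega(nr)$. For fixed $\epsilon$, only the logarithm can therefore be removed from the volume of the threshold algorithm of [1].

A cardinality constraint is also a matroid, a knapsack and a $p$-system, so our lower bounds apply to all the constraint classes in [1]. For example, the algorithm given there for a $p$-system and $\ell$ knapsacks has volume $\tilde O(nr)$ for fixed $p,\ell,\epsilon$. This is optimal up to logarithms once $r/n$ is below a constant depending on these parameters.

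**Our techniques.**

*Layered objectives.* Our hard functions are sums of capped linear functions, built from a decreasing sequence of weight vectors. A typical set must double in size to see the next vector in the sequence. This makes the information in a query proportional to its cost, at all sizes simultaneously. Against deterministic algorithms, we choose the vectors by repeated halving, using the extreme-point argument familiar from Beck and Fiala [4].

*Information at each layer.* Against randomized algorithms, we average several random layered weightings and give each one to a player in a communication protocol. Peng and Rubinstein [15] also derive value-query bounds from communication, and the Hellinger-distance tools come from [3, 7, 6]. The new ingredients are a separate information budget for each layer, and a counting argument showing that the algorithm cannot reach a cap with an unusually small set. Balancing the two gives the exponents $2/3$ and $4/3$.

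*Using the noise.* Our randomized algorithm looks for a valuable element in a large random group by bisection. This works unless the marginal values have a large second moment. In that case, adding small random groups makes enough progress by itself.

*Translations that preserve a run.* In Theorem 1.4, a simple truncation makes small queries useless. The work lies in handling the large queries without losing a logarithm. We plant an element by moving the weight vector in a direction orthogonal to all queries made.

**Organization.** Section 2 collects tools and defines layered functions. Section 3 proves Theorem 1.1. Sections 4 and 5 prove the two halves of Theorem 1.2, followed by Corollary 1.3. Section 6 proves Theorem 1.4.

## 2 Preliminaries

**Notation.** The ground set is $E$, with $|E|=n$. We write $f_S(T)=f(S\cup T)-f(S)$ and $S+e=S\cup\{e\}$. For $x\in\mathbb R^E$, let $x(T)=\sum_{e\in T}x(e)$. The symbol $\log$ denotes the binary logarithm, while entropy and mutual information are measured in nats.

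**Algorithms.** We assume that decisions are measurable functions of the answers and that the empty set is never queried. For randomized lower bounds, we fix the coins and average over a distribution of instances with a common optimal value.

We sometimes give an algorithm answers that come from no valid instance. It then stops and returns $\emptyset$ if its next step is undefined, exceeds its query budget, or returns more than $r$ elements. Its budget and the cardinality constraint thus hold on every sequence of answers.

**Lemma 2.1** ([12, Theorem 4.4]). *If $X$ is binomial with mean $\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$, and $\Pr[X\ge z]\le2^{-z}$ for all $z\ge6\mu$.*

**Lemma 2.2** (Efron–Stein; [5, Theorem 3.1]). *Let $F$ be a square-integrable function of independent variables $X_1,\dots,X_h$. For each $i$, let $F_i$ be a square-integrable function of the variables other than $X_i$. Then $\mathrm{Var}[F]\le\sum_i\mathbf E[(F-F_i)^2]$.*

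**Hellinger distance.** For distributions $\mu,\nu$ on a finite set, let
$$D(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2^2=2-2\sum_\pi\sqrt{\mu(\pi)\nu(\pi)}.$$
The function $\sqrt D$ is a metric. Moreover, $D$ is jointly convex and is at most the Kullback–Leibler divergence.

**Lemma 2.3.** *(i) For every event $W$, $\mu(W)\le2\nu(W)+2D(\mu,\nu)$.*

*(ii) Suppose a bit $Z$ takes each value with probability at least $1/3$, and $\Pi$ has law $\mu_z$ given $Z=z$. Then $I(Z;\Pi)\ge D(\mu_0,\mu_1)/6$.*

*Proof.* The triangle inequality gives $\sqrt{\mu(W)}\le\sqrt{\nu(W)}+\sqrt{D(\mu,\nu)}$, which implies (i). For (ii), let $\mu$ be the law of $\Pi$. The mutual information is the average divergence of $\mu_Z$ from $\mu$. It is therefore at least $\frac13(D(\mu_0,\mu)+D(\mu_1,\mu))\ge\frac16D(\mu_0,\mu_1)$. ∎

The next lemma is due to Jayram [7]. We include a short proof.

**Lemma 2.4.** *Let $t$ be a power of two. Let $\mu_J$, for $J\subseteq[t]$, be distributions such that $\mu_J\mu_K=\mu_{J\cup K}\mu_\emptyset$ pointwise for all disjoint $J,K$. Then*
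$$D(\mu_\emptyset,\mu_{[t]})\le4\sum_{k=1}^tD(\mu_\emptyset,\mu_{\{k\}}).$$

*Proof.* Put $u_J=\sqrt{\mu_J}-\sqrt{\mu_\emptyset}$. The hypothesis gives $\|u_{J\cup K}\|=\|u_J-u_K\|$ for disjoint $J,K$.

Consider a partition of $[t]$ into an even number $h$ of blocks. The sum of $\|u_J-u_K\|^2$ over unordered pairs of blocks is at most $h\sum_J\|u_J\|^2$. A uniformly random perfect matching of the blocks contains each pair with probability $1/(h-1)$. Hence the blocks can be merged in pairs so that $\sum_J\|u_J\|^2$ grows by a factor of at most $h/(h-1)$. Start from singletons and repeat. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}\le4$. ∎

**Layered functions.** Fix $B>0$ and vectors $\mathbf 1=x_0\ge x_1\ge\dots\ge x_L\ge0$ in $\mathbb R^E$. For $0\le i\le L$, define
$$f^{(i)}(T)=x_i(T)+\sum_{j=1}^i\min\{B,\;x_{j-1}(T)-x_j(T)\}.$$
The *layered function* of these vectors is $f=f^{(L)}$.

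**Lemma 2.5.** *The function $f$ is monotone and submodular, and*
$$x_L(T)\le f(T)\le\min\{|T|,\;x_L(T)+LB\}.$$
*If $x_i(T)-x_L(T)\le B$, then $f(T)=f^{(i)}(T)$.*

*Proof.* Each summand is a nondecreasing concave function of a nonnegative linear function. The bounds follow by replacing all the minima by $0$, by their second arguments, or by $B$. Under the last hypothesis, the minima with $j>i$ equal their second arguments, and these telescope. ∎

The *depth* $d(T)$ of a set is the least $i\in\{0,\dots,L\}$ with $|T|\le2^iB/16$, or $L$ if there is none. Thus
$$d(T)<L\ \Rightarrow\ 2^{-d(T)}|T|\le\frac B{16},\qquad\qquad d(T)\ge j\ge1\ \Rightarrow\ |T|>\frac{2^jB}{32}.\tag{1}$$

## 3 Deterministic algorithms

In this section we prove Theorem 1.1.

### 3.1 Growing groups

Kuhnle [9] processes elements in blocks, with a threshold that follows the value collected so far. We use both ideas, but let the blocks grow with the current set. The cost of a query is then always proportional to the number of new elements it examines.

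> **Algorithm 1** Growing Groups
>
> **Input:** an integer $b\ge1$ and a real $a>0$.
>
> 1. Set $S\leftarrow\emptyset$ and $\tau\leftarrow0$.
> 2. While unscanned elements remain:
>    - Let $G$ consist of the next $1+\lfloor|S|/a\rfloor$ elements, or all remaining elements if there are fewer.
>    - Query $S\cup G$. If $f_S(G)\ge\tau$, set $S\leftarrow S\cup G$.
>    - If $S$ now consists of $b$ groups, store $S$, set $\tau\leftarrow2f(S)/b$, and reset $S\leftarrow\emptyset$.
> 3. Store $S$, and return the most valuable stored set.

**Claim 3.1.** *Algorithm 1 has volume at most $(a+2)n$. Its output has at most $ae^{b/a}$ elements, and its value $M$ satisfies $OPT\le(3+2r/b)M$.*

*Proof.* Every query except possibly the last has $|S|<a|G|$, and so costs at most $(a+1)|G|$. The last costs at most $n$. Adding a group multiplies $|S|+a$ by at most $1+1/a$, which gives the size bound.

Each set stored in step 2 has at least twice the value of its predecessor. The union $U$ of all stored sets therefore has $f(U)\le2M+M$. Every threshold is at most $2M/b$. An element $e\notin U$ belonged to a rejected group, so $f_U(e)\le2M/b$. Hence $OPT\le f(U)+2rM/b$. ∎

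We choose the parameters according to $\alpha$.

- If $\alpha>r$, the best singleton suffices, at volume $n$.
- If $15\le\alpha\le r$, take $b=\lceil4r/\alpha\rceil\le5r/\alpha\le r/3$ and $a=b/\ln(r/b)$. The output has at most $r/\ln(r/b)\le r$ elements. The ratio is at most $3+\alpha/2\le\alpha$, and $a=O(r/(\alpha\log\alpha))$.
- If $2\le\alpha<15$, it suffices to obtain ratio $2$ with volume $O(nr)$, which we do next.

As in [9, 10], we first estimate $OPT$. With $a=b=r$, all groups in Algorithm 1 are singletons and its output is feasible, so $M\le OPT\le5M$. If $M=0$, we are done. Otherwise run the threshold algorithm of [1], starting from $\emptyset$, with the ten thresholds $(3/4)^i\cdot5M/r$ for $0\le i\le9$. Each pass adds every element whose marginal value meets the threshold, as long as $|S|<r$.

Every added element gains at least $\frac34(OPT-f(S))/r$. If $r$ elements are added, then $f(S)\ge(1-e^{-3/4})OPT\ge OPT/2$. Otherwise the last pass certifies that $OPT-f(S)\le5(3/4)^9M\le OPT/2$. This completes the upper bound.

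### 3.2 The lower bound

Consider a deterministic algorithm with ratio $\alpha$ and volume $V$. First run it on the zero function. If $V<n-r$, some element $e$ is neither queried nor returned, and the algorithm fails on $f(T)=|T\cap\{e\}|$. Hence $V=\Omega(n)$.

Now let $L=\lceil\log\alpha\rceil+2$, $A=2^L$ and $B=r/(AL)$, so that $4\alpha\le A<8\alpha$. The following claim completes the proof of Theorem 1.1.

**Claim 3.2.** *We have $V>nB/128$.*

*Proof.* Suppose not. Run the algorithm on the *reference function*, which is the layered function of the vectors $2^{-j}\mathbf 1$. Let $S$ be the output, and let $\mathcal Q_j$ be the family of queries of depth at least $j$. By (1),
$$\sum_{j=1}^L2^j|\mathcal Q_j|\le\sum_{T\in\mathcal Q_1}2^{d(T)+1}\le\frac{64V}B\le\frac n2.$$

We construct another layered function that gives the same answers. Start with $x_0=\mathbf 1$, and write $U_j=\{e:x_j(e)=1\}$. Given $x_{j-1}$, let $x_j$ be a vertex of the polytope
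$$\Big\{x:\ 0\le x\le x_{j-1},\quad x(T)=\tfrac12x_{j-1}(T)\ \text{ for all }T\in\mathcal Q_j\cup\{S,U_{j-1}\}\Big\}.$$
The polytope is nonempty because it contains $x_{j-1}/2$. At a vertex, at most $|\mathcal Q_j|+2$ coordinates lie strictly between their bounds. Since $x_j(U_{j-1})=|U_{j-1}|/2$, it follows that
$$|U_j|\ge\tfrac12|U_{j-1}|-|\mathcal Q_j|-2.$$
Multiplying by $2^j$ and summing gives $A|U_L|\ge n/2-4A$. Because $n\ge256\alpha r$, we get $|U_L|\ge16r-4\ge r$. The layered function $f$ of $x_0,\dots,x_L$ therefore has $OPT=r$.

The families $\mathcal Q_j$ are nested, so each query $T$ satisfies $x_j(T)=2^{-j}|T|$ for all $j\le d(T)$. Thus $f^{(d(T))}(T)$ is the same for the new vectors and the reference vectors. In both cases it equals the true function value: this is immediate if $d(T)=L$, and follows from (1) and Lemma 2.5 otherwise.

The algorithm consequently returns $S$ on $f$ as well. But $x_L(S)=|S|/A$, so
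$$f(S)\le r/A+LB=2r/A<r/\alpha,$$
a contradiction. ∎

## 4 A randomized algorithm

Here we prove the upper bound in Theorem 1.2. The algorithm restricts attention to a random set $R$ of about $n/\alpha$ elements. It competes with the best $b\approx r/\alpha$ elements of $R$, while being allowed to return up to $r$ elements. A parameter $H$ determines how much of this extra room it uses. Increasing $H$ makes each query more expensive but permits searches in larger groups.

### 4.1 The procedure for one guess

Let $N=|R|$, let $H\ge1$ be a power of two, and let $\tau>0$ be a guess for the value per element of the best $b$-element subset of $R$. Define
$$s=2bH,\qquad\Lambda=1+\log H,\qquad v=\frac\tau{8H}.$$
Let $g$ be the largest power of two not exceeding $\max\{1,\min\{H^2,s\}/10\}$, and let $K=\lceil4s\Lambda+N/g\rceil$. When $f$ is applied to a list, it is applied to the set of its entries.

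> **Algorithm 2** Add or Bisect
>
> **Input:** $R,b,H,\tau$.
>
> Start with $S=\emptyset$. Perform $K$ rounds, stopping early if $f(S)\ge b\tau/8$, and return $S$. Each round has three steps.
>
> 1. For each $h\in\{1,2,4,\dots,H\}$, form a set $G_h$ from $h$ independent uniform samples of $R$.
> 2. Draw a list of $g$ independent uniform samples of $R$. Repeatedly replace the list by its first or second half, whichever has the larger value of $f_S$, until one entry $e^*$ remains.
> 3. Call $C\in\{G_1,G_2,G_4,\dots,G_H,\{e^*\}\}$ *admissible* if $f_S(C)\ge v|C|$. If there is an admissible set, add to $S$ one with the largest value of $f_S(C)$.

**Claim 4.1.** *The output has at most $s$ elements, and the volume is*
$$O\big((b^2H^2+N+Nb/H)\log^2s\big).$$

*Proof.* We always have $f(S)\ge v|S|$. At the start of a round, therefore, $|S|<b\tau/(8v)=s/2$. A round adds at most $H\le s/2$ elements and makes $O(\log s)$ queries of size $O(s)$. The volume bound follows from the definition of $K$ and from $g\ge\min\{H^2,s\}/20$. ∎

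**Claim 4.2.** *Suppose some $O\subseteq R$ has $|O|\le b$ and $f(O)\ge b\tau$. Conditioned on the past, every executed round increases $f(S)$ by at least $b\tau/(8K)$ in expectation.*

*Proof.* Scale $f$ so that $\tau=1$, and fix the current set $S$. Put $w(e)=\min\{f_S(e),1/8\}$ and $\sigma^2=\mathbf E[w(e)^2]$, where $e$ is uniform in $R$. There are two cases.

**(1) $\sigma^2\ge2v^2$.** Let $\pi_h=\Pr[w(e)\ge vh]$. Since $w\le vH$,
$$\sigma^2\le v^2+\sum_{h\in\{1,2,4,\dots,H\}}4v^2h^2\pi_h.$$
Some $h$ therefore has $\pi_h\ge1/(4\Lambda h^2)$. With probability at least $1-e^{-1/(4\Lambda h)}\ge1/(8\Lambda h)$, the set $G_h$ contains an element of marginal value at least $vh$. It is then admissible. The expected gain is at least
$$\frac v{8\Lambda}=\frac b{32s\Lambda}\ge\frac b{8K}.$$

**(2) $\sigma^2<2v^2=1/(32H^2)$.** Fix a position $i$ in the list of step 2, and let $Z$ denote the other $g-1$ entries. For $h=1,2,4,\dots,g/2$, consider the block of length $h$ that contains position $i$ in the bisection tree. Let $U_h$ be this block with position $i$ removed, and let $W_h$ be its sibling block. Call $Z$ *good* if
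$$f_S(Z)\le b/4\qquad\text{and}\qquad f_S(W_h)-f_S(U_h)<1/4\quad\text{for all }h.$$

We first show that $Z$ is good with probability at least $1/2$. This is trivial for $g=1$, so assume $2\le g\le\min\{H^2,s\}/10$.

Call $e$ *heavy* if $f_S(e)\ge1/8$. The probability that $Z$ has a heavy entry is at most $64g\sigma^2\le2g/H^2$. Let $\varphi(X)$ be the value of $f_S$ on the non-heavy elements of $X$. Adding an element $e$ increases $\varphi$ by an amount in $[0,w(e)]$.

By Lemma 2.2, the independent variables $\varphi(W_h)$ and $\varphi(U_h)$ have variances at most $h\sigma^2$ and $(h-1)\sigma^2$. Their means differ by at most $\sigma$. Their difference thus has second moment at most $2h\sigma^2$, and
$$\Pr[\varphi(W_h)-\varphi(U_h)\ge1/4]\le32h\sigma^2\le h/H^2.$$
These probabilities sum to at most $g/H^2$. Also, $\mathbf E[\varphi(Z)]\le g\sigma\le g/(4H)$, so $\Pr[\varphi(Z)>b/4]\le2g/s$. Altogether, $Z$ fails to be good with probability at most $3g/H^2+2g/s\le1/2$.

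Now fix a good $Z$, and let $O_Z=\{o\in O:f_{S\cup Z}(o)\ge1/4\}$. If position $i$ holds an element $o\in O_Z$, then for every $h$,
$$f_S(U_h+o)\ge f_S(U_h)+1/4>f_S(W_h).$$
So position $i$ survives the bisection, and $\{o\}$ is admissible. By submodularity and monotonicity,
$$\sum_{o\in O_Z}f_S(o)\ge\sum_{o\in O}f_{S\cup Z}(o)-\frac b4\ge f(O)-f(S\cup Z)-\frac b4\ge b-\frac b8-\frac b4-\frac b4\ge\frac b4.$$
The entry at position $i$ is uniform and independent of $Z$. The event that this position survives therefore contributes at least $\frac12\cdot\frac1N\cdot\frac b4$ to the expected gain. These events are disjoint for different positions, so the expected gain is at least $gb/(8N)\ge b/(8K)$. ∎

**Claim 4.3.** *Under the hypothesis of Claim 4.2, the output satisfies $\mathbf E[f(S)]\ge b\tau/16$.*

*Proof.* Let $p$ be the probability that the final value is at least $b\tau/8$. Each of the $K$ rounds is executed with probability at least $1-p$. Hence $\mathbf E[f(S)]\ge\max\{p,1-p\}\cdot b\tau/8$. ∎

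### 4.2 Complete algorithm

For $\alpha<768$, use the deterministic algorithm of Section 3. Otherwise, set
$$\beta=\alpha/128\ge6,\qquad N=\lfloor n/\beta\rfloor,\qquad b=\lceil2r/\beta\rceil.$$
Choose a uniformly random set $R$ of $N$ elements, and let $OPT'=\max\{f(X):X\subseteq R,\ |X|\le b\}$.

**Claim 4.4.** $\mathbf E[OPT']\ge OPT/(4\beta)$.

*Proof.* Order an optimal solution $O$, and let $a_o$ be the marginal value of $o$ with respect to its predecessors. Then $\sum_oa_o=OPT$, and $f(X)\ge\sum_{o\in X}a_o$ for every $X\subseteq O$.

Each $o\in O$ belongs to $R$ with probability at least $1/(2\beta)$. Conditioned on this, the expected number of other elements of $O\cap R$ is at most $r/\beta\le b/2$. So $|O\cap R|\le b$ with conditional probability at least $1/2$. Multiply by $a_o$ and sum. ∎

The algorithm queries all singletons of $R$. Let $M$ be their maximum value, so that $M\le OPT'\le bM$. If $M=0$, any output has value at least $OPT'$. If $r<\beta$, then $b\le2$, and the best singleton has value at least $OPT'/2$. In both cases we are done, at volume $N$.

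Otherwise, $b\le3r/\beta\le\min\{r/2,N\}$. Let $H$ be the largest power of two with
$$H\le\min\{r/(2b),\ (N/b)^{1/3}\}.$$
Run Algorithm 2 for $\tau=M/2^i$, $0\le i\le\lceil\log b\rceil$, and return the best result.

Every result is feasible because $s=2bH\le r$. One of the guesses satisfies $OPT'/2\le b\tau\le OPT'$. By Claims 4.3 and 4.4, the expected value is at least $OPT/(128\beta)=OPT/\alpha$. By Claim 4.1, the volume is
$$\tilde O\Big(N+\frac{Nb^2}r+N^{2/3}b^{4/3}\Big)=\tilde O\Big(\frac n\alpha+\frac{nr}{\alpha^3}+\frac{n^{2/3}r^{4/3}}{\alpha^2}\Big).$$

## 5 A lower bound for randomized algorithms

Here we prove the lower bound in Theorem 1.2. Consider an algorithm with ratio $\alpha$ and volume $V$.

First take $f(T)=|T\cap\{e\}|$ for a uniformly random $e$. With its coins fixed, the algorithm can succeed only if its run on the zero function queries or returns $e$. Hence $(V+r)/n\ge1/\alpha$, and
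$$V\ge n/(2\alpha).\tag{2}$$

Let $\kappa=\min\{\alpha,(n/r)^{1/3}\}$. The larger of the two remaining terms in Theorem 1.2 is $nr/(\alpha^2\kappa)$. We will prove
$$V=\Omega\Big(\frac{nr}{\alpha^2\kappa\,\log^3\alpha\,\log^2n}\Big).\tag{3}$$

### 5.1 The instance

Set
$$L=\lceil\log\alpha\rceil+5,\qquad A=2^L,\qquad B=\frac r{AL}.$$
Then $32\alpha\le A<64\alpha$, $n\ge4Ar$ and $n\ge512$. If $B<1$, then $r=O(\alpha\log\alpha)$, and (3) follows from (2). We may therefore assume $B\ge1$.

Let $\lambda$ be the least power of two with $\lambda\ge16\log n$, and put
$$m=\min\Big\{L,\ \Big\lceil\tfrac13\log\tfrac nr\Big\rceil\Big\},\qquad t=\lambda2^m.$$
Since $2^m=O(\kappa)$, it suffices to derive a contradiction from
$$\Delta:=768\,tL^2\,\frac VB\,\ln(n+1)\le\frac nA.\tag{4}$$
Assumption (4) implies $V\le n^2$. When $m<L$, we have $n/r\le8^m$, so it also implies
$$V\le\frac{4^mB^2}{6L}.\tag{5}$$

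For each $k\in[t]$ and $e\in E$, draw an independent *level* $\ell_k(e)\in\{0,\dots,L\}$ with $\Pr[\ell_k(e)\ge j]=2^{-j}$. Define
$$y_j(e)=\tfrac1t\,|\{k:\ell_k(e)\ge j\}|.$$
To *plant* a set $O$, overwrite all levels of its elements by $L$. This gives vectors $x_j$ with $x_j(e)=1$ for $e\in O$ and $x_j(e)=y_j(e)$ otherwise. The vectors $y_j$ always refer to the levels before planting.

The hard instance is the layered function $f$ of $x_0,\dots,x_L$, where $O$ is a uniformly random set of $r$ elements. By Lemma 2.5, $OPT=r$.

Fix the coins of the algorithm. In its *shallow run*, each query $T$ is answered by $f^{(d(T))}(T)$. We show that the shallow run almost always equals the true run, and that it finds few elements of $O$.

### 5.2 Small sets do not reach deep caps

**Claim 5.1.** *With probability at least $1-1/n$, all answers in the shallow run are correct, and its output $S$ satisfies $y_L(S)\le12r/A$.*

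*Proof.* For $j\le m$, the variable $ty_j(e)$ is binomial with mean $t2^{-j}\ge\lambda$. By Lemma 2.1, except with probability $n(L+1)e^{-\lambda/3}\le1/(2n)$,
$$y_j(e)\le2^{1-j}\qquad\text{for all }e\in E\text{ and }j\le m.\tag{6}$$
Condition on $O$ and on all the values $\min\{\ell_k(e),m\}$ before planting, and assume (6).

For a fixed set $T$, any $j\le L$ and any $z\ge12\cdot2^{-j}|T|$, we now have
$$\Pr[y_j(T)>z]\le2^{-tz}.\tag{7}$$
For $j\le m$, the probability is zero by (6). For $j>m$, the variable $ty_j(T)$ is binomial with mean $2^{m-j}ty_m(T)\le t2^{1-j}|T|$, and Lemma 2.1 applies.

Call a query $T$ *bad* if $d(T)<L$ and $y_{d(T)}(T)>B$. Call an output $S$ *bad* if $y_L(S)>12r/A$. By (1) and (7), any fixed query or output is bad with probability at most $2^{-tB}$.

It remains to count the sets that can occur. The conditioning determines the answers to all queries of depth at most $m$. If $m=L$, there are no other queries. If $m<L$, then (1) and (5) bound the number of other queries in any run by
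$$\frac{16V}{2^mB}\le\frac{8\cdot2^mB}{3L}.$$
An answer is determined by $x_1(T),\dots,x_L(T)$, which are multiples of $1/t$ in $[0,n]$. It therefore has at most $(tn+1)^L\le n^{3L}$ possible values. In either case there are at most $n^{8\cdot2^mB}$ possible runs, each involving at most $V+1\le n^3$ sets. The probability that any of these sets is bad is at most
$$n^{3+8\cdot2^mB}\,2^{-tB}\le n^{3-8\cdot2^mB}\le\frac1{2n}.$$

Finally, suppose a query $T$ with $d(T)<L$ is not bad. Planted elements contribute equally to all the $x_j$, so $x_{d(T)}(T)-x_L(T)\le y_{d(T)}(T)\le B$. The answer is correct by Lemma 2.5. Queries of depth $L$ are always answered correctly. ∎

### 5.3 The shallow run finds few planted elements

We simulate the shallow run by a protocol with $t$ players. Player $k$ holds the levels $\ell_k(\cdot)$ after planting. For each query $T$ and each $j\in\{1,\dots,d(T)\}$, every player announces how many elements of $T$ have level at least $j$ in that player's input. We call this an announcement of *index* $j$.

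The announcements determine the shallow answers, so the transcript $\Pi$ determines the output $S$. By (1), the number of announcements of index $j$ made by any one player is at most
$$Q_j=\frac{32V}{2^jB}.$$
Let $\mu^X$ denote the law of $\Pi$ when a fixed set $X$ is planted.

**Claim 5.2.** *For every $X\subseteq E$, we have $\sum_{e\notin X}D(\mu^X,\mu^{X+e})\le\Delta$.*

*Proof.* Plant $X$. We compare two adjacent levels of one player, then all levels of one player, and then all players.

Fix a player $k$. For $e\notin X$, let $\nu_{e,j}$ be the law of $\Pi$ conditioned on $\ell_k(e)=j$.

Fix $j\in\{1,\dots,L\}$. Let $Y$ record the inputs of all players, except that it does not distinguish levels $j-1$ and $j$ in the input of player $k$. Call $e\notin X$ *open* if $\ell_k(e)\in\{j-1,j\}$. This event is determined by $Y$ and has probability at least $2^{-j}$. Given $Y$, the levels of the open elements are independent, and each takes either value with probability at least $1/3$.

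Given $Y$, every announcement is determined by the preceding transcript, except for the announcements of index $j$ by player $k$. Each of those has at most $n+1$ values. By conditional independence,
$$\sum_{e\notin X}I(\ell_k(e);\Pi\mid Y)\le H(\Pi\mid Y)\le Q_j\ln(n+1).$$

Apply Lemma 2.3(ii) for each value of $Y$ in which $e$ is open. Given that $e$ is open, $Y$ is independent of $\ell_k(e)$. Averaging over $Y$ and using the joint convexity of $D$ therefore gives
$$I(\ell_k(e);\Pi\mid Y)\ge\frac{2^{-j}}6\,D(\nu_{e,j-1},\nu_{e,j}).$$
Combining the last two inequalities,
$$\sum_{e\notin X}D(\nu_{e,j-1},\nu_{e,j})\le192\,\frac VB\ln(n+1).\tag{8}$$

For $J\subseteq[t]$, let $\mu_{e,J}$ be the law of $\Pi$ when, in addition to planting $X$, we set the level of $e$ to $L$ for the players in $J$. Then $\mu_{e,\{k\}}=\nu_{e,L}$, and $\mu_{e,\emptyset}$ is a mixture of $\nu_{e,0},\dots,\nu_{e,L}$. Convexity, the triangle inequality and Cauchy–Schwarz give
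$$D(\mu_{e,\emptyset},\mu_{e,\{k\}})\le L\sum_{j=1}^LD(\nu_{e,j-1},\nu_{e,j}).\tag{9}$$

The inputs of the players are independent. A given transcript occurs exactly when each player's input agrees with that player's announcements in it. Its probability under $\mu_{e,J}$ is thus a product of $t$ factors, where the $k$th factor depends on $J$ only through whether $k\in J$. So the distributions $\mu_{e,J}$ satisfy the hypothesis of Lemma 2.4.

Since $\mu_{e,\emptyset}=\mu^X$ and $\mu_{e,[t]}=\mu^{X+e}$, that lemma together with (8) and (9) yields
$$\sum_{e\notin X}D(\mu^X,\mu^{X+e})\le4t\cdot L^2\cdot192\,\frac VB\ln(n+1)=\Delta.\qquad∎$$

**Claim 5.3.** *In the shallow run, $\mathbf E|S\cap O|\le5r/A$.*

*Proof.* Generate $O$ as $X+e$, where $X$ is a uniformly random set of $r-1$ elements and $e$ is uniform outside $X$. Then $\mathbf E|S\cap O|=r\Pr[e\in S]$. For every $X$, Lemma 2.3(i) and Claim 5.2 give
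$$\sum_{e\notin X}\mu^{X+e}(e\in S)\le2\sum_{e\notin X}\mu^X(e\in S)+2\Delta\le2r+2\Delta.$$
There are at least $n/2$ choices of $e$. Hence $\mathbf E|S\cap O|\le4r(r+\Delta)/n$, which is at most $5r/A$ by (4) and $n\ge4Ar$. ∎

### 5.4 Completing the proofs

*Proof of Theorem 1.2.* On the event of Claim 5.1, the true run equals the shallow run, and
$$f(S)\le LB+y_L(S)+|S\cap O|\le13r/A+|S\cap O|.$$
Outside that event, $f(S)\le r$. The true run therefore satisfies
$$\mathbf E[f(S)]\le\frac{13r}A+\frac{5r}A+\frac rn\le\frac{19r}A<\frac r\alpha.$$
This holds for every fixing of the coins, which contradicts the ratio $\alpha$. So (4) is false, and (3) follows. Together with (2) and Section 4, this proves the theorem. ∎

*Proof of Corollary 1.3.* Splitting $E$ into $\lceil n/r\rceil$ feasible sets and returning the best one gives ratio $\lceil n/r\rceil$ with volume $n$.

Let $\alpha^*=2r$ in the deterministic case, and $\alpha^*=2(r^{1/3}+r^{2/3}n^{-1/6})$ in the randomized case. If $\alpha^*\le n/(256r)$, the corresponding theorem gives ratio $\alpha^*$ with volume $\tilde O(n)$. Otherwise the splitting algorithm already has ratio $O(\min\{\alpha^*,n/r\})$.

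Conversely, consider an algorithm with volume $\tilde O(n)$ and ratio $\alpha$, where we may assume $\alpha\ge2$. Either $\alpha>n/(256r)$, or the corresponding theorem applies and forces $\alpha=\tilde\Omega(\alpha^*)$. ∎

## 6 A lower bound for constant ratios

In this section we prove Theorem 1.4. Let $\xi\in(0,1)^E$ have independent coordinates, each with density $630z^4(1-z)^4$ on $(0,1)$. Write $\rho$ for the density of $\xi$ on $\mathbb R^E$. We first show that a small number of exact sum queries cannot notice a bounded shift in a typical coordinate.

**Claim 6.1.** *Consider a deterministic algorithm that, on every input $z\in\mathbb R^E$, adaptively asks for at most $Q$ sums $z(T)$ and returns a set $S(z)$. For every $M>0$, there are numbers $\eta_e\in[0,1]$ with $\sum_e\eta_e\le45M^2\sqrt{Qn}$ such that, for all $e\in E$,*
$$\Pr[e\in S(\xi+M\mathbf 1_e)]\le\Pr[e\in S(\xi)]+3\sqrt{\eta_e}.$$

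*Proof.* Let $P(z)$ be the orthogonal projection onto the span of the indicator vectors queried on input $z$. Adding a vector of $\ker P(z)$ to $z$ does not change the run. Define
$$q_e^\pm(z)=\rho\big(z\mp MP(z)\mathbf 1_e\big).$$

Partition $\mathbb R^E$ into finitely many cells according to the pair $(P(z),S(z))$. A cell $\Omega$ with projection $P$ is invariant under translation by $\pm M(I-P)\mathbf 1_e$. Hence
$$\int_\Omega q_e^\pm(z)\,dz=\int_\Omega\rho(z\mp M\mathbf 1_e)\,dz=\Pr[\xi\pm M\mathbf 1_e\in\Omega].$$
So $q_e^+$ and $q_e^-$ are probability densities. Moreover, an input drawn from $q_e^+$ produces the same output distribution as $\xi+M\mathbf 1_e$. It suffices to bound the total variation distance between $\rho$ and $q_e^+$.

Let $h(z)=z^{-2}+(1-z)^{-2}$. For $z\in(0,1)^E$ and any $u\in\mathbb R^E$,
$$\frac{\sqrt{\rho(z+u)\rho(z-u)}}{\rho(z)}=\prod_i\Big(1-\frac{u_i^2}{z_i^2}\Big)_+^2\Big(1-\frac{u_i^2}{(1-z_i)^2}\Big)_+^2\ge1-2\sum_iu_i^2h(z_i).$$
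Put $g_e=\sqrt{q_e^+q_e^-}$ and $\eta_e=\int(\rho-g_e)_+$. Taking $u=MP(z)\mathbf 1_e$ gives
$$\eta_e\le2M^2\,\mathbf E\Big[\sum_iP(\xi)_{ie}^2\,h(\xi_i)\Big].$$

An orthogonal projection of rank at most $Q$ satisfies $\sum_eP_{ie}^2=P_{ii}$ and $\sum_iP_{ii}^2\le Q$. Also, $\mathbf E[h(\xi_i)^2]\le4\mathbf E[\xi_i^{-4}]=504$. By Cauchy–Schwarz,
$$\sum_e\eta_e\le2M^2\,\mathbf E\Big[\sum_iP(\xi)_{ii}\,h(\xi_i)\Big]\le2M^2\sqrt{504\,Qn}\le45M^2\sqrt{Qn}.$$

Finally, $\int g_e\ge1-\eta_e$, so $\int(\sqrt{q_e^+}-\sqrt{q_e^-})^2\le2\eta_e$. The total variation distance is therefore
$$\int(\rho-q_e^+)_+\le\eta_e+\int\sqrt{q_e^+}\,\Big|\sqrt{q_e^-}-\sqrt{q_e^+}\Big|\le\eta_e+\sqrt{2\eta_e}\le3\sqrt{\eta_e}.\qquad∎$$

*Proof of Theorem 1.4.* Let $\delta=\epsilon/4$ and $M=(1-\delta)/\delta$. Choose a uniformly random set $O$ of $r$ elements. Take the layered function with $L=1$, $B=\delta r$ and $x_1=\delta(\xi+M\mathbf 1_O)\le\mathbf 1$. Explicitly,
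$$f(T)=\min\{|T|,\ x_1(T)+\delta r\}.$$
We have $OPT=f(O)=r$, and every feasible $S$ satisfies $f(S)\le2\delta r+|S\cap O|$.

A query with $|T|\le\delta r$ has answer $|T|$, so it can be omitted. Every other query can be answered from the sum $(\xi+M\mathbf 1_O)(T)$. After fixing the coins, we thus have a deterministic algorithm that makes at most $cn$ sum queries.

Write $O=X+e$ as in Claim 5.3, and fix $X$. Apply Claim 6.1 to the algorithm that, on input $z$, uses the answers $(z+M\mathbf 1_X)(T)$. There are at least $n/2$ choices of $e\notin X$, and the average of $\eta_e$ over them is at most $90M^2\sqrt c$. The average of $\Pr[e\in S(\xi)]$ is at most $r/(n-r)$. By concavity of the square root,
$$\frac{\mathbf E|S\cap O|}r\le\frac r{n-r}+3\sqrt{90}\,Mc^{1/4}.$$
Choose $c$ so that the last term is at most $\epsilon/2$. Then $\mathbf E[f(S)]\le(\frac r{n-r}+\epsilon)\,r$ for every fixing of the coins, and the theorem follows by averaging. ∎
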